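\documentclass[12pt]{article}

\usepackage[colorlinks, linkcolor=blue, citecolor=blue]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\allowdisplaybreaks

\begin{document}
\title{The Sharp Threshold for Testing Dependency of\\ Arbitrarily Weighted Random Graphs}
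\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of deciding whether two weighted random graphs on $n$ vertices are independent, or are edge-dependent through a hidden vertex permutation. We characterize when weak detection is possible, up to a factor $1+o(1)$ in the number of vertices, with no assumption on the joint law of the weights. Two quantities decide the question: a truncated $\chi^2$-divergence, and a densest-subgraph functional of the log-likelihood ratios. When the first one vanishes, the optimal risk jumps from one to zero. The jump occurs at a truncated mutual information between $\frac{\log n}{n}$ and $\frac{2\log n}{n}$, and both ends are attained. The sharp thresholds known for Gaussian and Erd\H{o}s--R\'enyi graphs are special cases. We also obtain new explicit thresholds, for contaminated Gaussian weights and for two-layer networks, and we extend the impossibility of strong detection below Otter's constant to all weight distributions.
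\end{abstract}

\section{Introduction}

Two weighted graphs are observed without vertex labels. Either they were drawn independently, or there is a hidden correspondence between their vertices under which matched edges carry dependent weights. For which weight distributions, and from how many vertices on, can the two situations be told apart?

Wu, Xu and Yu \cite{WXY} found the sharp threshold for Gaussian weights and for dense Erd\H{o}s--R\'enyi graphs, and asked for the detection limit under general weight distributions \cite[Sec.~6]{WXY}. Oren-Loberman, Paslev and Huleihel \cite{OPH} took up this question. Write $\calP$ for the joint law of two matched weights and $\calQ$ for the product of its marginals. Their main theorem rules out weak detection when $\chi^2(\calP||\calQ)=O(\frac{\log n}{n})$ and $d_{\s{KL}}(\calP||\calQ)$, plus a variance correction, is at most $(2-\epsilon)\frac{\log n}{n}$. Some restriction is needed for this conclusion. Indeed, Ding and Du \cite{DD} showed that in sparse Erd\H{o}s--R\'enyi graphs detection starts earlier, at a point set by the densest subgraph of the intersection graph.

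In this paper we answer the question for weak detection in full generality. The law $\calP$ may depend on $n$ in any way, and it need not be symmetric or absolutely continuous with respect to $\calQ$. We show that there are only two ways to beat a random guess. The first is to ignore the graph structure and compare the two collections of weights, which works when a truncated $\chi^2$-divergence $\kappa_n$ does not vanish. The second is to search for a partial matching of $k$ vertices whose log-likelihood ratio exceeds $k\log n$ by a margin of order $n\log n$. If neither is available on $(1+\epsilon)n$ vertices, then every test fails on $n$ vertices.

The main work is the lower bound. For a general law, the information may be spread over all edges, or carried by a sparse set of edges with polynomially large likelihood ratios, or split among many such scales. These contributions add up inside each subgraph, so they cannot be bounded one at a time. We use a truncated second moment in which edges with a small likelihood ratio are replaced by a deterministic drift, edges with a likelihood ratio near $n$ or above are contracted into clusters, and one density inequality on the contracted graph controls the drift and all the remaining scales together.

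\paragraph{Related work.} For Erd\H{o}s--R\'enyi graphs of constant average degree, Feng \cite{Feng} determined the strong detection threshold. It involves Otter's constant, and the matching test is the tree count of Mao, Wu, Xu and Yu \cite{MWXY}. Huang and Yang \cite{HY} found the sharp threshold for Erd\H{o}s--R\'enyi graphs observed on sampled vertex sets, a setting we do not treat. They describe the dense and sparse regimes through the graph weighted by log-likelihood ratios, which is also our point of view. Our lower bound builds on the edge-orbit decomposition of \cite{WXY}. The idea of separating the orbits that lie entirely in the intersection graph comes from \cite{WXY,DD}, truncation by subgraph densities from \cite{DD}, and the reduction to a sum over unlabeled forests from \cite{Feng}. Those arguments rest on explicit formulas for Bernoulli weights; Lemmas~\ref{lem:good}--\ref{lem:count} below take their place. Without the graph structure one obtains the broken sample, or database, problem \cite{BH,PH,JWX}, where the $\chi^2$-divergence is the relevant quantity. Our second test is a truncated version of the inner-product tests used there. Computational aspects, which we do not address, are studied in \cite{DDL,OPH}.

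\paragraph{Notation.} We write $[n]\triangleq\{1,\ldots,n\}$, $n^{(2)}\triangleq\binom n2$ and $x\wedge y\triangleq\min\{x,y\}$, and $\mathbb{S}_n$ is the symmetric group. An edge $e$ is an unordered pair of vertices, $\pi e$ is its image under a map $\pi$, and $e\subset S$ means that both its endpoints lie in $S$. A graph $\Gamma$ has $e_\Gamma(S)$ edges inside $S$, and $\s{G}(n,p)$ is the Erd\H{o}s--R\'enyi graph. We abbreviate $\E[X\Ind_E]$ to $\E[X;E]$. An event holds with high probability (w.h.p.) if its probability tends to one. The letter $C$ denotes constants that do not depend on $n$ and may change from line to line.

\section{Problem Formulation}\label{sec:model}

\paragraph{Probabilistic model.} Let $\calP=\calP_n$ be a probability measure on a product $\mathcal{X}\times\mathcal{Y}$ of standard Borel spaces, with marginals $\calP_A$ and $\calP_B$, and let $\calQ\triangleq\calP_A\times\calP_B$. We observe two arrays $\s{A}=(\s{A}_e)$ and $\s{B}=(\s{B}_e)$, indexed by the edges of the complete graph on $[n]$, and test
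\begin{equation}\label{eqn:testing}
\begin{aligned}
&\calH_0: (\s{A}_e,\s{B}_e)\stackrel{\mathrm{i.i.d.}}{\sim}\calQ,\\
&\calH_1: (\s{A}_e,\s{B}_{\pi e})\stackrel{\mathrm{i.i.d.}}{\sim}\calP,\quad\text{given }\pi\sim\s{Unif}(\mathbb{S}_n).
\end{aligned}
\end{equation}
Let $\calL\triangleq\mathrm{d}\calP/\mathrm{d}\calQ$, with $\calL=\infty$ on a $\calQ$-null set that carries the singular part of $\calP$. Since $\calP$ and $\calQ$ have the same marginals,
\begin{equation}\label{eqn:substoch}
\int\calL(x,y)\,\calP_B(\mathrm{d}y)\le1\quad\text{and}\quad\int\calL(x,y)\,\calP_A(\mathrm{d}x)\le1\quad\text{almost everywhere.}
\end{equation}

\paragraph{Learning problem.} The risk of a test $\phi$ is $\s{R}_n(\phi)\triangleq\pr_{\calH_0}[\phi=1]+\pr_{\calH_1}[\phi=0]$, and the optimal risk is $\s{R}_n^\star=1-d_{\s{TV}}(\pr_{\calH_0},\pr_{\calH_1})$. \emph{Strong} detection is possible if $\s{R}^\star_n\to0$, and impossible if $\liminf\s{R}_n^\star>0$. \emph{Weak} detection is possible if $\limsup\s{R}_n^\star<1$, and impossible if $\s{R}_n^\star\to1$. An arbitrary law has no natural signal parameter, so we measure sharpness in the number of vertices. For $m=\lfloor tn\rfloor$, the symbols $\s{R}_m$ and $\s{R}_m^\star$ refer to \eqref{eqn:testing} on $m$ vertices with the same law $\calP_n$. All our statements also hold along subsequences.

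\section{Main Results}

We state the impossibility result first, then the two tests that match it, and then the thresholds that follow. The proofs are in Section~\ref{sec:proof}.

\paragraph{Lower bounds.} The first quantity is the \emph{truncated $\chi^2$-divergence}
\begin{equation}\label{eqn:kappa}
\kappa_n\triangleq\E_\calP[\calL\wedge n^2]-\E_\calQ[\calL\wedge n^2]=\int_0^{n^2}\big[\calP(\calL>x)-\calQ(\calL>x)\big]\,\mathrm{d}x.
\end{equation}
The integrand is non-negative, so $0\le\kappa_n\le\chi^2(\calP||\calQ)$. Next, define the normalized log-likelihood ratio and the \emph{truncated mutual information} by
\[
w\triangleq\frac{\log(\calL\wedge n)}{\log n},\qquad I_n\triangleq\E_\calP\log(\calL\wedge n).
\]
Let $(w_e)$ be independent copies of $w$ under $\calP$, and put $w(S)\triangleq\sum_{e\subset S}w_e$. The second quantity is
\begin{equation}\label{eqn:Phi}
\Phi_n(t)\triangleq\frac1n\,\E\, Z_{\lfloor tn\rfloor},\qquad\text{where}\qquad Z_m\triangleq\max_{S\subset[m]}\big\{w(S)-|S|\big\}\ge0 .
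\end{equation}
It is non-decreasing in $t$, and depends on $\calP$ only through the law of $w$. Finally, let $\alpha\approx0.338$ be Otter's constant: the number $\s{t}_v$ of unlabeled trees on $v$ vertices satisfies $\s{t}_v^{1/v}\to1/\alpha$ \cite{Otter}.

\begin{theorem}[Detection lower bound]\label{thm:LB}
Let $(\calP_n)$ be any sequence such that $\Phi_n(1+\epsilon)\to0$ for some constant $\epsilon>0$.
\begin{enumerate}
\item If $\kappa_n\to0$, then weak detection is impossible.
\item More generally, if $\bar\kappa\triangleq\limsup\kappa_n<\alpha$, then strong detection is impossible, and $\s{R}_n^\star\ge1-C\sqrt{\kappa_n}-o(1)$, where $C$ depends only on $\bar\kappa$.
\end{enumerate}
\end{theorem}

\paragraph{Upper bounds.} Our first test scans over partial matchings, and is the weighted analogue of the test in \cite{DD}. On $m=\lfloor tn\rfloor$ vertices, let
\[
\phi_{\s{scan}}\triangleq\Ind\bigg\{\max_{S,\varphi}\Big[\sum_{e\subset S}w(\s{A}_e,\s{B}_{\varphi e})-|S|\Big]\ge\frac{n\Phi_n(t)}{2}\bigg\},
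\]
where the maximum is over all $S\subset[m]$ and all injections $\varphi:S\to[m]$.

\begin{theorem}[Scan test]\label{thm:scan}
Fix $t>0$. If $\Phi_n(t)\log n\to\infty$, then $\s{R}_{\lfloor tn\rfloor}(\phi_{\s{scan}})\to0$.
\end{theorem}

Our second test ignores the graph structure. Let $f\triangleq(\calL\wedge n^2)-1$, let $f_A(x)\triangleq\int f(x,y)\calP_B(\mathrm{d}y)$ and $f_B(y)\triangleq\int f(x,y)\calP_A(\mathrm{d}x)$, and put $h\triangleq f-f_A-f_B+\E_\calQ f$. Summing over all ordered pairs of edges, define
\[
V\triangleq\frac{1}{n^{(2)}}\sum_{e,e'}h(\s{A}_e,\s{B}_{e'}),\qquad\phi_{\s{pair}}\triangleq\Ind\{V\ge\kappa_n/2\}.
\]

\begin{theorem}[Pair test]\label{thm:pair}
For every $n\ge3$ and every $\calP$,
\[
\s{R}_n(\phi_{\s{pair}})\le\frac{148}{\kappa_n}\qquad\text{and}\qquad\s{R}_n^\star\le1-\frac{\kappa_n}{2\kappa_n+74}.
\]
\end{theorem}

\paragraph{Sharp thresholds.} Together, the three theorems characterize weak detection.

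\begin{corollary}[Characterization]\label{cor:char}
Let $(\calP_n)$ be arbitrary, fix $\epsilon>0$, and let $m=\lfloor(1+\epsilon)n\rfloor$. Then
\[
\s{R}_m^\star\to1\quad\Longrightarrow\quad\kappa_n\to0\ \text{ and }\ \Phi_n(1+\epsilon)\to0\quad\Longrightarrow\quad\s{R}_n^\star\to1 .
\]
Moreover, if $\kappa_n\to0$ and weak detection is possible on $n$ vertices, then strong detection is possible on $m$ vertices.
\end{corollary}

The mutual information always locates this threshold within a factor of two. It locates it exactly if polynomially large likelihood ratios are rare.

\begin{corollary}[Mutual information]\label{cor:MI}
Fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item If $I_n\ge(2+\epsilon)\frac{\log n}{n}$, then strong detection is possible.
\item If $I_n\le(1-\epsilon)\frac{\log n}{n}$ and $\kappa_n\to0$, then weak detection is impossible.
\item If $I_n\le(2-\epsilon)\frac{\log n}{n}$, $\kappa_n\to0$, and $n\calP(\calL>n^x)\to0$ for every $x>0$, then weak detection is impossible.
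\end{enumerate}
In particular, if $\chi^2(\calP||\calQ)\le n^{-1+o(1)}$, then the sharp threshold is $d_{\s{KL}}(\calP||\calQ)=\frac{2\log n}{n}$.
\end{corollary}

\begin{rmk}
The last sentence already contains \cite[Thm.~1]{OPH}. It relaxes the $\chi^2$ condition there, and it removes the variance term and the symmetry assumption. The constant $2$ in part 1 is optimal by part 3. Example~\ref{ex:bern} shows that the constant $1$ in part 2 and the constant $\alpha$ in Theorem~\ref{thm:LB} are optimal too.
\end{rmk}

We next compute the threshold in some cases where the mutual information does not determine it.

\begin{definition}
The sequence $(\calP_n)$ has \emph{profile} $(\delta,\lambda,a)$, where $\delta,\lambda\ge0$ and $a\in(0,1]$, if $n\E_\calP w\to\delta+\lambda a$ and $n\calP(w>x)\to\lambda\Ind\{x<a\}$ for every $x\in(0,1)\setminus\{a\}$.
\end{definition}

In words, about $\lambda$ edges at each vertex have likelihood ratio near $n^a$, and $\delta$ measures the information spread over the other edges. We use the following results of \cite{AS} and \cite[Props.~2.1 and 2.3]{DD}. For $\Gamma\sim\s{G}(n,\lambda/n)$, the maximum of $e_\Gamma(S)/|S|$ converges in probability to a constant $\varrho(\lambda)$. The function $\varrho$ is continuous, equals $1$ on $(0,1]$, and is strictly increasing on $[1,\infty)$. For $\lambda>1$, w.h.p.\ there is a maximizer with $\Omega(n)$ vertices. We set $\varrho^{-1}(1)=1$. For $\lambda\in(0,1)$, we also define
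\begin{equation}\label{eqn:deltastar}
\delta^\star(\lambda)\triangleq2\min_{k\ge1}\frac{\sum_{j\ge k}p_j(\lambda)/j}{\big(\sum_{j\ge k}p_j(\lambda)\big)^2},\qquad p_j(\lambda)\triangleq\frac{\eu^{-\lambda j}(\lambda j)^{j-1}}{j!}.
\end{equation}

\begin{corollary}[Explicit thresholds]\label{cor:profile}
Suppose that $(\calP_n)$ has profile $(\delta,\lambda,a)$.
\begin{enumerate}
\item If $\delta=0$, the critical point is $\lambda=\varrho^{-1}(1/a)$.
\item If $a=1$ and $0<\lambda<1$, the critical point is $\delta=\delta^\star(\lambda)$.
\end{enumerate}
Above the critical point, strong detection is possible. Below it, weak detection is impossible if $\kappa_n\to0$, and strong detection is impossible if $\limsup\kappa_n<\alpha$.
\end{corollary}

The computations for the following examples are in Appendix~\ref{app}.

\begin{example}[Gaussian case]\label{ex:gauss}
Let $\calP=\mathcal{N}_\rho$ be the law of two standard normal variables with correlation $\rho$. Corollary~\ref{cor:MI} gives the threshold $\rho^2=\frac{4\log n}{n}$ of \cite{WXY}.
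\end{example}

\begin{example}[Bernoulli case]\label{ex:bern}
Let both marginals be $\s{Bern}(p\tau)$, with $\calP(1,1)=p\tau^2$. For $n^{-o(1)}\le p\le1-\Omega(1)$, Corollary~\ref{cor:MI} gives the dense threshold of \cite{WXY}. If $p=n^{-a+o(1)}$ with $a\in(0,1]$ and $np\tau^2\to\lambda$, then the profile is $(0,\lambda,a)$ and $\kappa_n\le\tau^2$. Corollary~\ref{cor:profile} then gives the threshold of \cite{DD}. When $np$ and $\tau$ are constant, it gives the theorem of \cite{Feng} that strong detection is impossible if $np\tau^2<1$ and $\tau^2<\alpha$. In this last regime $\kappa_n\to\tau^2$, and strong detection is possible whenever $\tau^2>\alpha$ \cite{MWXY}.
\end{example}

\begin{example}[Contaminated Gaussian case]\label{ex:cont}
Let $\calP=(1-\frac\lambda n)\mathcal{N}_0+\frac\lambda n\mathcal{N}_\rho$, where $1-\rho^2=n^{-2-2a}$ and $a\in(0,1)$. Each graph has standard normal weights, and a few matched weights nearly coincide. The profile is $(0,\lambda,a)$ and $\kappa_n\to0$, so the optimal risk jumps from one to zero at $\lambda=\varrho^{-1}(1/a)$. Here $\chi^2(\calP||\calQ)\sim\lambda^2n^{2a}$ diverges on both sides of the threshold, so the truncation in \eqref{eqn:kappa} cannot be dropped.
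\end{example}

\begin{example}[Two layers]\label{ex:layers}
Let each pair of matched edges carry two independent attributes. The first is a Gaussian pair with $\rho^2=\frac{2\delta\log n}{n}$. The second is a Bernoulli pair with $p=n^{-1+o(1)}$, $np\to\infty$ and $np\tau^2\to\lambda\in(0,1)$. The profile is $(\delta,\lambda,1)$ and $\kappa_n\to0$, so the risk jumps at $\delta=\delta^\star(\lambda)$. The term $k=1$ in \eqref{eqn:deltastar} gives $2-\lambda$, the value predicted by the mutual information. The true threshold can be smaller: $k=2$ shows that $\delta^\star(0.9)<0.82$.
\end{example}

\section{Proofs}\label{sec:proof}

Except in the proof of Theorem~\ref{thm:pair}, we take $n$ large. We use these classical facts about $\s{G}(n,\lambda/n)$ for fixed $\lambda$ \cite{ER}. If $\lambda<1$, then w.h.p.\ each component has at most one cycle, the expected number of cycles is bounded, and the fraction of vertices in components of size $j$ converges in probability to $p_j(\lambda)$, where $\sum_jp_j(\lambda)=1$. If $\lambda>1$, then w.h.p.\ the number of edges of the giant component exceeds its number of vertices by $\Omega(n)$.

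\subsection{Proof of Theorem~\ref{thm:LB}}

\subsubsection{Preliminaries on the edge weights}

Let $\mu\triangleq\E_\calP w=I_n/\log n$ and $g\triangleq\log(\calL\wedge n)-1+1/\calL$. We have $y-1+\eu^{-y}\ge y^2/(2+\max\{y,0\})$ for all real $y$, and $y-1\ge y^2/(2+y)$ for $y\ge2$. Also $\E_\calP[1/\calL]=1-\calQ(\calL=0)$. Hence
\begin{equation}\label{eqn:g}
g\ge\frac{\log^2(\calL\wedge n)}{2+\max\{\log(\calL\wedge n),0\}}\ge0,\qquad\E_\calP\, g+\calQ(\calL=0)=I_n .
\end{equation}
In particular $\E_\calP w^2\le2\mu$. A variance bound of this type is used for Bernoulli weights in \cite{HY}.

\begin{lemma}\label{lem:conc}
We have $m^{(2)}\mu\le\E Z_m+m$ and $\Var(Z_m)\le2(\E Z_m+m)$. Consequently, $\Phi_n(t)\to0$ if and only if $Z_{\lfloor tn\rfloor}/n\to0$ in probability.
\end{lemma}

\begin{proof}
The first bound follows by taking $S=[m]$. Since $Z_m$ is $1$-Lipschitz in each $w_e$, the Efron--Stein inequality gives $\Var(Z_m)\le m^{(2)}\E_\calP w^2\le2m^{(2)}\mu$. The last claim follows from the inequalities of Markov and Chebyshev.
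\end{proof}

On $\{\calL>u\}$, where $1<u\le n^2$, we have $\mathrm{d}(\calP-\calQ)\ge(1-1/u)\,\mathrm{d}\calP$ and $f\ge(1-1/u)(\calL\wedge n^2)$. Since $f\,\mathrm{d}(\calP-\calQ)$ is a non-negative measure of total mass $\kappa_n$, we get
\begin{equation}\label{eqn:tail}
\E_\calP[\calL\wedge n^2;\calL>u]\le(1-1/u)^{-2}\kappa_n .
\end{equation}

For the rest of these preliminaries, assume that $\mu=O(1/n)$ and that $m=\lfloor tn\rfloor$ with $t$ fixed. Put $T\triangleq\log\log n$. Call an edge \emph{light} if its likelihood ratio is at most $T$, and \emph{heavy} otherwise. Define
\[
q\triangleq\max\{\calP(\calL>T),1/n\},\qquad d\triangleq\max\{\E_\calP[w;\calL\le T],0\},\qquad\kappa'\triangleq\E_\calP[\calL\wedge n^2;\calL>T].
\]
On heavy edges $g\ge\log T-1$, so $\calP(\calL>T)\le I_n/(\log T-1)$. Since $x\log x\ge x-1$, we have $\E_\calP[\log\calL;\calL\le T]\ge-q$. Together with \eqref{eqn:tail}, this gives
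\begin{equation}\label{eqn:qd}
q=o\Big(\frac{\log n}{n}\Big),\qquad d+\E_\calP[w;\calL>T]=\mu+o\Big(\frac1n\Big),\qquad\kappa'\le(1+o(1))\kappa_n .
\end{equation}
In particular $d$ and $\E_\calP[w;\calL>T]$ are both $O(1/n)$. The next lemma allows us to replace $w(S)$ by the following sum of non-negative terms:
\[
W(S)\triangleq\sum_{\text{heavy }e\subset S}w_e+\frac{d|S|^2}{2}.
\]

\begin{lemma}\label{lem:light}
W.h.p., every $S\subset[m]$ of size $s\ge1$ satisfies
\[
\bigg|\sum_{\text{\rm light }e\subset S}w_e-\binom s2\E_\calP[w;\calL\le T]\bigg|\le\frac{s\log(\eu m/s)}{(\log n)^{1/3}}.
\]
Consequently, $\max_{S\subset[m]}|w(S)-W(S)|=o(n)$ w.h.p.
\end{lemma}

\begin{proof}
Let $y\triangleq\Ind\{\calL\le T\}\log\calL$ and $\theta=\pm(\log n)^{-1/2}$. If $y<0$, then $\eu^{\theta y}-1-\theta y\le\theta^2(\eu^{|y|}-1-|y|)=\theta^2g$. If $0\le y\le\log T$, then $\eu^{\theta y}-1-\theta y\le\theta^2y^2\le\theta^2(2+\log T)g$. By \eqref{eqn:g},
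\[
\log\E_\calP\,\eu^{\theta(y-\E y)}\le\theta^2(2+\log T)I_n=O(\log T/n).
\]
By Chernoff's bound, the stated inequality fails for a given $S$ with probability at most
\[
2\exp\big(-s\log(\eu m/s)(\log n)^{1/6}+O(s\log T)\big)\le(\eu m/s)^{-2s}.
\]
There are at most $(\eu m/s)^s$ sets of size $s$, and $\sum_{s=1}^m(s/\eu m)^s\to0$. The last claim follows from \eqref{eqn:qd}.
\end{proof}

\begin{lemma}\label{lem:profile}
Suppose that $(\calP_n)$ has profile $(\delta,\lambda,a)$, and let $\Gamma\sim\s{G}(m,\frac{\lambda+o(1)}{n})$ be the graph of edges with $w_e>a/2$. Then w.h.p., uniformly over $S\subset[m]$,
\[
w(S)=a\,e_\Gamma(S)+\frac{\delta|S|^2}{2n}+o(n).
\]
\end{lemma}

\begin{proof}
Let $b=b_n\to0$ so slowly that $n^b\ge T$ and $n\calP(w>b,\,|w-a|>b)\to0$. Then $\E_\calP\big|w\Ind\{w>b\}-a\Ind\{w>a/2\}\big|=o(1/n)$. So w.h.p.\ the edges with $w_e>b$ contribute $a\,e_\Gamma(S)+o(n)$ for all $S$, and $n\E_\calP[w;w\le b]\to\delta$. The heavy edges with $w_e\le b$ contribute a sum of independent variables in $[0,b]$, of total variance $O(bn)$. By Bernstein's inequality, this sum deviates from its mean by more than $b^{1/4}n$ with probability $\exp(-\Omega(n/\sqrt b))$, which survives a union bound over $2^m$ sets. Lemma~\ref{lem:light} handles the light edges.
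\end{proof}

\subsubsection{The truncation event}

We now assume that $\Phi_n(1+\epsilon)\to0$ and $\bar\kappa<\alpha$, and set $m=\lfloor(1+\epsilon)n\rfloor$. Lemma~\ref{lem:conc} gives $n\mu\le\frac{2}{1+\epsilon}+o(1)$, so the preliminaries apply, and
\begin{equation}\label{eqn:sub}
\max_{S\subset[m]}\{W(S)-|S|\}=o(n)\quad\text{w.h.p.}
\end{equation}
It is enough to show that every subsequence has a further subsequence on which the conclusions of the theorem hold with constants depending only on $\bar\kappa$. We may therefore pass to subsequences.

\begin{lemma}\label{lem:good}
After passing to a subsequence, there are constants $\gamma\in(0,\frac14)$ and $C_1$ such that $\calP(w>1-\gamma)\le1/n$ and the following hold w.h.p.\ on the vertex set $[n]$.
\begin{enumerate}
\item[\rm(A1)] In the graph of edges with $w_e>1-\gamma$, each component has at most one cycle, and any $k$ components together have at most $s_k\triangleq C_1k\log(\eu n/k)$ vertices.
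\item[\rm(A2)] For every $S\subset[n]$,
\[
\sum_{\text{\rm heavy }e\subset S}\big(w_e\wedge(1-\gamma)\big)+\Big(d+\frac\gamma n\Big)\frac{|S|^2}{2}\le(1-\gamma)|S|+\log n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the heaviest edges are subcritical.} Let $\lambda_0\triangleq(1+\epsilon/2)^{-1}<1$. The graph $\s{G}(m,\lambda_0/n)$ is supercritical, so for some $c_0>0$ it w.h.p.\ has a vertex set $S$ spanning at least $|S|+c_0n$ edges. Fix $a_0\in(0,1)$ with $a_0c_0>(1-a_0)(1+\epsilon)$. If $\calP(w>a_0)\ge\lambda_0/n$ for infinitely many $n$, then along these $n$ there is w.h.p.\ a set with
\[
W(S)-|S|\ge a_0c_0n-(1-a_0)m=\Omega(n),
\]
contrary to \eqref{eqn:sub}. So $\calP(w>a_0)\le\lambda_0/n$.

Let $\Gamma_0$ be the graph on $[n]$ of edges with $w_e>a_0$. W.h.p.\ it has at most $\log n$ cycles, and at most one in each component. Explore the components of $k$ given vertices. They contain at least $s\ge k$ vertices with probability at most
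\[
\pr\big[\s{Bin}(sn,\lambda_0/n)\ge s-k\big]\le\lambda_0^{-k}\exp\big(-(\lambda_0-1-\log\lambda_0)s\big).
\]
For $s=\lceil s_k\rceil$ and $C_1$ large, this is at most $(\eu n/k)^{-2k}$. By a union bound, w.h.p.\ any $k$ components of $\Gamma_0$ have at most $s_k$ vertices, for all $k$. As $s_k$ increases for $k\in[n]$, this proves (A1) for every $\gamma\le1-a_0$.

\emph{Step 2: small sets.} Condition on a graph $\Gamma_0$ with these properties. The variables $w_e\Ind\{e\text{ heavy}\}$, $e\notin\Gamma_0$, are then independent, lie in $[0,a_0]$, and have mean $O(1/n)$. Let $a_1\triangleq(1+a_0)/2$. Their sum inside a union of $k$ components has mean at most $M=Cs_k^2/n$, so by Chernoff's bound it exceeds $a_1k$ with probability at most $(\eu M/(a_1k))^{a_1k/a_0}$. The probability that this happens for some union of at most $\eta n$ components is at most
\[
\sum_{1\le k\le\eta n}\bigg[\frac{\eu n}{k}\Big(C\,\frac kn\log^2\frac{\eu n}{k}\Big)^{a_1/a_0}\bigg]^k .
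\]
Since $a_1>a_0$, the bracket tends to zero with $k/n$. So the sum is $o(1)$ for a small constant $\eta>0$. Decrease $\eta$ so that also $(d+\frac1n)s_k^2/2\le(1-a_0)k/4$ for $k\le\eta n$.

Now let $|S|\le\eta n$, and let $S$ meet $k$ components of $\Gamma_0$. Then $e_{\Gamma_0}(S)\le|S|-k+\log n$, so the left side of (A2) is at most
\[
(1-\gamma)(|S|-k+\log n)+a_1k+\frac{1-a_0}{4}k .
\]
This proves (A2) for such $S$ and every $\gamma\le(1-a_0)/4$. Note that $\eta$ does not depend on $\gamma$.

\emph{Step 3: large sets.} We claim that, along a subsequence, there is $\zeta>0$ such that w.h.p.
\begin{equation}\label{eqn:large}
W(S)\le|S|-\zeta n\qquad\text{for all }S\subset[n]\text{ with }|S|\ge\eta n .
\end{equation}
Suppose first that $n\calP(w>x)\to0$ for all $x>0$. Then a subsequence has profile $(\delta,0,1)$ with $\delta\le2/(1+\epsilon)$. Lemmas~\ref{lem:light} and~\ref{lem:profile} give $W(S)\le|S|/(1+\epsilon)+o(n)$ for all $S\subset[n]$, and \eqref{eqn:large} follows.

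Otherwise, along a subsequence, $\calP(w>x)\ge c_1/n$ for some constants $x,c_1>0$. Let $S$ maximize $W(S)-|S|$ among the sets in \eqref{eqn:large}. It depends only on the weights inside $[n]$. Let $S'$ consist of the vertices of $[m]\setminus[n]$ that are joined to $S$ by at least $2/x$ edges of weight above $x$. Given $S$, each of these $m-n$ vertices belongs to $S'$ independently, with probability bounded away from zero. So $|S'|\ge2\zeta n$ w.h.p., for some $\zeta>0$. Since $W(S\cup S')\ge W(S)+2|S'|$, the bound \eqref{eqn:sub} applied to $S\cup S'$ gives $W(S)-|S|\le-|S'|+o(n)$. This proves \eqref{eqn:large}.

Finally, take $\gamma\triangleq\min\{\zeta/2,(1-a_0)/4\}$. For $|S|\ge\eta n$, the left side of (A2) is at most $W(S)+\gamma n/2\le(1-\gamma)|S|$.
\end{proof}

Call a heavy edge \emph{strong} if $w_e>1-\gamma$, and \emph{medium} otherwise. Consider a set $J$ of edges on $[n]$ that carry likelihood ratios in $(T,n^2]$. Its \emph{clusters} are the components of the graph of its strong edges, isolated vertices included. We call this weighted edge set \emph{admissible} if it satisfies (A1) and (A2). Admissibility is preserved when vertices are relabeled and when edges are deleted.

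Suppose that $S$ is a union of $c(S)$ clusters of an admissible edge set. Then $S$ spans at least $|S|-c(S)$ strong edges. Writing $w_{\s{med}}(S)$ for the total weight of the medium edges inside $S$, we deduce from (A2) that
\begin{equation}\label{eqn:contract}
w_{\s{med}}(S)+\Big(d+\frac\gamma n\Big)\frac{|S|^2}{2}\le(1-\gamma)c(S)+\log n .
\end{equation}

Let $\Delta(s)\triangleq s\log(\eu n/s)/(\log n)^{1/3}$, which increases on $[0,n]$. For $\pi\in\mathbb{S}_n$, let $\calE_\pi$ be the event that the array $(\calL(\s{A}_e,\s{B}_{\pi e}))_e$ has no entry above $n^2$, that its heavy edges are admissible, and that
\begin{equation}\label{eqn:lightevent}
\sum_{\text{light }e\subset S}w_e\le\frac{d|S|^2}{2}+\Delta(|S|)\qquad\text{for all }S\subset[n].
\end{equation}
The truncated likelihood ratio is
\[
\s{L}'\triangleq\frac1{n!}\sum_{\pi\in\mathbb{S}_n}\Ind_{\calE_\pi}\prod_e\calL(\s{A}_e,\s{B}_{\pi e}).
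\]
It satisfies $\s{L}'\,\mathrm{d}\pr_{\calH_0}\le\mathrm{d}\pr_{\calH_1}$. Since $\calP(\calL>n^2)\le\kappa'/n^2$, Lemma~\ref{lem:light} (with $t=1$) and Lemma~\ref{lem:good} give
\begin{equation}\label{eqn:first}
\E_{\calH_0}\s{L}'\ge1-\kappa'/2-o(1).
\end{equation}
We will prove that
\begin{equation}\label{eqn:second}
\E_{\calH_0}(\s{L}')^2\le\exp(C_2\kappa')+o(1),
\end{equation}
where $C_2$ depends only on $\bar\kappa$. This implies the theorem. Indeed, $\s{R}_n^\star\ge\E_{\calH_0}[\s{L}'\wedge1]$, so by the Cauchy--Schwarz inequality
\[
\s{R}_n^\star\ge\E_{\calH_0}\frac{\s{L}'}{1+\s{L}'}\ge\frac{(\E_{\calH_0}\s{L}')^2}{1+\E_{\calH_0}(\s{L}')^2},\qquad(1-\s{R}_n^\star)^2\le\E_{\calH_0}(\s{L}'-1)^2\le\eu^{C_2\kappa'}-1+\kappa'+o(1).
\]

\subsubsection{A bound on the second moment}

Define the kernels
\[
\calL_0\triangleq\calL\Ind\{\calL\le T\},\qquad\calL_1\triangleq\calL\Ind\{T<\calL\le n^2\},\qquad\bar\calL\triangleq\calL_0+\calL_1,\qquad D\triangleq\calL_0-1 .
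\]
We view them as operators from $L^2(\calP_B)$ to $L^2(\calP_A)$, and write $\norm{\cdot}$ for the Hilbert--Schmidt norm, which is the norm of $L^2(\calQ)$. On $[0,T]$ we have $(x-1)^2\le2T(x\log x-x+1)$. With \eqref{eqn:g}, this gives
\begin{equation}\label{eqn:norms}
\norm{D}^2\le2TI_n+q=O\Big(\frac{T\log n}{n}\Big),\qquad\norm{\calL_1}^2=\E_\calP\calL_1\le\kappa' .
\end{equation}

A permutation $\sigma\in\mathbb{S}_n$ acts on the edges. For an edge orbit $O$, let
\[
\s{X}_O\triangleq\prod_{e\in O}\bar\calL(\s{A}_e,\s{B}_e)\bar\calL(\s{A}_e,\s{B}_{\sigma e}),\qquad\s{Y}_O\triangleq\prod_{e\in O}\calL_1(\s{A}_e,\s{B}_e)\calL_1(\s{A}_e,\s{B}_{\sigma e}).
\]
Then $0\le\s{Y}_O\le\s{X}_O$. Both depend only on $(\s{A}_e,\s{B}_e)_{e\in O}$, so different orbits are independent under $\calH_0$.

\begin{lemma}\label{lem:orbit}
There are numbers $b_k\ge0$ such that $\E_{\calH_0}[\s{X}_O-\s{Y}_O]\le1+b_{|O|}$ for every orbit $O$, and
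\[
b_1=O\Big(\frac{T\log n}{n}\Big),\qquad\sum_{k\ge2}kb_k=o\Big(\frac{\log n}{n}\Big).
\]
\end{lemma}

\begin{proof}
For $|O|=1$ the expectation is $\norm{\calL_0}^2\le1+\norm{D}^2$, because $\E_\calQ\calL_0\le1$.

Let $|O|=k\ge2$. The $2k$ factors of $\s{X}_O$ link $2k$ independent variables in a cycle. If every factor is replaced by a kernel $M$, the product has expectation $\tr(MM^*)^k$. Let $G$ be either $\calL_1$ or its medium part $\calL\Ind\{T<\calL\le n^{1-\gamma}\}$, and let $M\triangleq\calL_0+G$. By \eqref{eqn:substoch} and Schur's test, the largest singular value of $M$ is at most $1$. Since $M-(D+G)$ has rank one, the $(i+1)$-th singular value of $M$ is at most the $i$-th singular value of $D+G$. Thus
\[
\tr(MM^*)^k\le1+\tr\big((D+G)(D+G)^*\big)^k .
\]
Expand the last trace into words of length $2k$ in $D$ and $G$, and put $R\triangleq\norm{D}+\norm{G}$.
\begin{itemize}
\item The word with no $D$ gives $\tr(GG^*)^k$.
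\item There are $2k$ words with one $D$. Bounding $|D|$ by $T$ cuts the cycle into a path of $2k-1$ kernels $G$. The functions $G1$ and $G^*1$ at its ends take values in $[0,1]$ and have mean at most $q$, so their $L^2$ norms are at most $\sqrt q$. Each such word is therefore at most $Tq\norm{G}^{2k-3}$.
\item A word with $j\ge2$ letters $D$ is at most $\norm{D}^j\norm{G}^{2k-j}$. These words add up to at most $\binom{2k}{2}\norm{D}^2R^{2k-2}$.
\end{itemize}
By \eqref{eqn:norms}, $R\le\sqrt\alpha+o(1)\le0.6$. Hence
\begin{equation}\label{eqn:words}
\tr(MM^*)^k-\tr(GG^*)^k\le1+Ck^2R^{2k-3}\,\frac{T\log n}{n}.
\end{equation}
For $G=\calL_1$, the left side is $\E_{\calH_0}[\s{X}_O-\s{Y}_O]$. We use this bound for $k>T$, and note that $T\sum_{k>T}k^3\,0.6^{2k-3}\to0$.

For $2\le k\le T$ we need a better bound. Observe that $\s{X}_O-\s{Y}_O$ equals $\s{X}_O$ if at least one of the $2k$ links is light, and is zero otherwise. The contribution of the case in which no link is strong is the left side of \eqref{eqn:words}, with $G$ the medium part. Then $\norm{G}^2\le qn^{1-\gamma}$ and $R\le n^{-\gamma/3}$, so this contribution is at most $1+k^2T/n$. In the remaining case there are a light link and a strong link, whose positions can be chosen in at most $4k^2$ ways. Bound the light factor by $T$. Then use \eqref{eqn:substoch} to integrate out the resulting path from both ends, until only the strong link is left. This leaves at most $T\calP(w>1-\gamma)\le T/n$. So we may take $b_k=5k^2T/n$, and $\sum_{2\le k\le T}kb_k\le5T^5/n=o(\log n/n)$.
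\end{proof}

For an edge set $J$, give its edges independent weight pairs with law $\calP$, and define
\[
\Psi(J)\triangleq\E_\calP\Big[\prod_{e\in J}\calL_1(\s{A}_e,\s{B}_e);\ J\text{ admissible}\Big].
\]
Let $r=r(\sigma)$ be the number of cycles of $\sigma$ on $[n]$, and let $F$ be its set of fixed points. Put $\xi\triangleq\exp((\log n)^{-3/2})$ and
\[
\Lambda(\sigma)\triangleq\begin{cases}\xi^r,& r\le n/\log^3n,\\ n^{\,d|F|^2/2+\Delta(|F|)+\gamma r^2/(2n)},& r>n/\log^3n.\end{cases}
\]

\begin{lemma}\label{lem:second}
With $J$ ranging over the edge sets that are invariant under $\sigma$,
\begin{equation}\label{eqn:sumJ}
\E_{\calH_0}(\s{L}')^2\le\frac1{n!}\sum_{\sigma\in\mathbb{S}_n}\sum_{J}\Lambda(\sigma)\Psi(J).
\end{equation}
\end{lemma}

\begin{proof}
Expand the square, relabel $\s{B}$ so that the first permutation is the identity, and write $\s{X}_O=\s{Y}_O+(\s{X}_O-\s{Y}_O)$. This gives
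\[
\E_{\calH_0}(\s{L}')^2=\frac1{n!}\sum_\sigma\sum_J\E_{\calH_0}\Big[\Ind_{\calE_{\s{id}}}\Ind_{\calE_\sigma}\prod_{O\subset J}\s{Y}_O\prod_{O\not\subset J}(\s{X}_O-\s{Y}_O)\Big].
\]
Fix $\sigma$ and $J$. Where the integrand is non-zero, the edges of $J$ are heavy in both arrays, so the restrictions of both arrays to $J$ are admissible. For $\pi\in\{\s{id},\sigma\}$, let $\s{U}_\pi$ be $\prod_{e\in J}\calL_1(\s{A}_e,\s{B}_{\pi e})$ times the indicator that the corresponding restriction is admissible. These two variables depend only on $(\s{A}_e,\s{B}_e)_{e\in J}$, and they have the same law under $\calH_0$. So
\[
\E_{\calH_0}[\s{U}_{\s{id}}\s{U}_\sigma]\le\E_{\calH_0}\s{U}_{\s{id}}^2=\Psi(J).
\]

It remains to bound the contribution of the other orbits. The edges between two cycles of $\sigma$, or inside one cycle, form at most $k$ orbits of length $k$. So there are at most $kr^2$ orbits of length $k$. If $r\le n/\log^3n$, Lemma~\ref{lem:orbit} bounds their contribution by
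\[
\exp\Big(r^2\sum_{k\ge1}kb_k\Big)\le\exp\big(CTr/\log^2n\big)\le\xi^r .
\]

Let $r>n/\log^3n$. An edge $e\notin J$ inside $F$ is an orbit, with $\s{X}_O-\s{Y}_O=\calL_0(\s{A}_e,\s{B}_e)^2$. Where the integrand is non-zero, these edges are exactly the light edges inside $F$. By \eqref{eqn:lightevent}, the product of $\calL_0(\s{A}_e,\s{B}_e)$ over them is at most $n^{d|F|^2/2+\Delta(|F|)}$. We use this bound for one copy of the product; the other copy has expectation at most $1$. The other orbits of length one come from transpositions of $\sigma$, so there are at most $r$ of them. All the remaining orbits therefore contribute at most $\exp(rb_1+r^2\sum_{k\ge2}kb_k)\le n^{\gamma r^2/(2n)}$.
\end{proof}

\subsubsection{Summing over connected graphs}

Let $\calK$ contain one copy on $[n]$ of each isomorphism class of connected graphs with at most $n$ vertices, including the single vertex. For $K\in\calK$, let $v(K)$ be its number of vertices, and let $c(K)$ and $w_{\s{med}}(K)$ refer to its vertex set. Besides $\Psi(K)$, we need the tilted weight
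\[
\Psi^*(K)\triangleq\E_\calP\Big[n^{(1-\gamma/2)c(K)-w_{\s{med}}(K)}\prod_{e\in K}\calL_1(\s{A}_e,\s{B}_e);\ K\text{ admissible}\Big].
\]

\begin{lemma}\label{lem:count}
There is $C_3$, depending only on $\bar\kappa$, such that
\[
\sum_{K\in\calK:\,v(K)\ge2}\xi^{v(K)}\Psi(K)\le C_3\kappa'+o(1),\qquad\sum_{K\in\calK}\Psi^*(K)\le n^{1-\gamma/4}.
\]
\end{lemma}

\begin{proof}
Split each expectation according to the coloring of the edges of $K$ as strong or medium. Let $e_s$ and $e_m$ count the edges of the two colors. For $z>0$, let $N_c(z)$ be the sum of $\xi^{v(K)}(\kappa')^{e_s}z^{e_m}$ over all $K\in\calK$ and all colorings of $K$ that satisfy (A1) and have $c$ clusters.

Fix $u>0$ with $(1+u)\bar\kappa<\alpha$, and let $\beta\triangleq(1+u)\kappa'<1$. An isomorphism class of colored graphs occurs in $N_c(z)$ at most
\[
\binom{e_s+e_m}{e_m}\le(1+u)^{e_s}(1+1/u)^{e_m}
\]
times. So we may count each class once, with weight $\beta$ per strong edge and $(1+1/u)z$ per medium edge. Every class can be built as follows.
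\begin{enumerate}
\item Choose a rooted plane tree on $c$ nodes, in at most $4^{c-1}$ ways.
\item Choose a cluster for each node. It is an unlabeled connected graph with at most one cycle, so there are at most $v^2\s{t}_v$ choices with $v$ vertices, each with at least $v-1$ edges.
\item For each edge of the plane tree, choose a medium edge between the two clusters, in at most $s_1^2=O(\log^2n)$ ways.
\item Choose any further set of medium edges among at most $s_c^2$ pairs.
\end{enumerate}
Therefore
\begin{equation}\label{eqn:Nc}
N_c(z)\le\Theta^c\,(Cz\log^2n)^{c-1}\exp(Czs_c^2),\qquad\Theta\triangleq\sum_{v\ge1}v^2\s{t}_v\,\xi^v\beta^{v-1}.
\end{equation}
Since $\limsup\xi\beta<\alpha$, Otter's theorem gives $\Theta\le\xi+C_3\kappa'$, with $C_3$ depending only on $\bar\kappa$. Also $s_c^2\le2C_1^2nc$, because $y\log^2(\eu/y)\le2$ on $(0,1]$. As $q=o(\log n/n)$, we obtain
\begin{equation}\label{eqn:Ncq}
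N_c(q)\le n^{1-c+\gamma c/8}\qquad\text{for all }c\in[n].
\end{equation}

In $\Psi^*(K)$, the factor $n^{-w_{\s{med}}(K)}$ cancels the likelihood ratios of the medium edges. Each strong edge then contributes at most $\kappa'$, and each medium edge at most $q$. By \eqref{eqn:Ncq},
\[
\sum_K\Psi^*(K)\le\sum_{c\ge1}n^{(1-\gamma/2)c}N_c(q)\le\sum_{c\ge1}n^{1-3\gamma c/8}\le n^{1-\gamma/4}.
\]

We turn to the first sum. By \eqref{eqn:contract}, the product of the likelihood ratios of the medium edges is at most $n^{(1-\gamma)c+\log n}$. So the colorings with $c\ge\log^2n$ contribute at most
\[
\sum_{c\ge\log^2n}n^{(1-\gamma)c+\log n}N_c(q)=o(1).
\]
For $c<\log^2n$, we use instead that each medium edge contributes at most $qn^{1-\gamma}\le z\triangleq n^{-\gamma/2}$. Here $zs_c^2=o(1)$ uniformly. By \eqref{eqn:Nc}, the colorings with $2\le c<\log^2n$ contribute $o(1)$. Those with $c=1$ and $v(K)\ge2$ contribute at most $N_1(z)-\xi\le C_3\kappa'+o(1)$.
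\end{proof}

\subsubsection{Summing over permutations}

We now prove \eqref{eqn:second}. For a pair $(\sigma,J)$ in \eqref{eqn:sumJ}, call the components of the graph $([n],J)$ \emph{blocks}. The permutation $\sigma$ permutes the blocks. A cycle of this action has \emph{type} $(K,j)$ if it consists of $j$ copies of $K\in\calK$.

On a given set of $jv(K)$ vertices, there are $(jv(K))!/(j!\,|\mathrm{Aut}K|^j)$ graphs that consist of $j$ disjoint copies of $K$. Each has $(j-1)!\,|\mathrm{Aut}K|^j$ automorphisms that permute the copies in a single cycle. So there are $(jv(K))!/j$ block cycles of type $(K,j)$ on that set. By the exponential formula, for any non-negative weights $\omega(K,j)$,
\begin{equation}\label{eqn:expf}
\frac1{n!}\sum_{(\sigma,J)}\ \prod_{\text{block cycles}}\omega(K,j)=[y^n]\exp\bigg(\sum_{K\in\calK}\sum_{j=1}^n\frac{\omega(K,j)}{j}\,y^{jv(K)}\bigg),
\end{equation}
where $[y^n]$ extracts the coefficient of $y^n$.

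Choose one block from each block cycle, and let $U$ be the union of the chosen blocks. Every cycle of $\sigma$ on $[n]$ meets $U$, so $|F|\le r\le|U|$. We will also use that $\Psi(K)\le1$ for the single vertex, and $\Psi(K)\le\kappa'\le\frac12$ for every other $K$.

\paragraph{Case I: $r\le n/\log^3n$.} Admissibility is inherited by the blocks, so $\Psi(J)$ is at most the product of $\Psi$ over the blocks. Also $\Lambda(\sigma)\le\xi^{|U|}$. We may thus apply \eqref{eqn:expf} with $\omega(K,j)=\xi^{v(K)}\Psi(K)^j$. The series contributed by the single vertex is dominated by $(1-y)^{-\xi}$, whose coefficients up to degree $n$ are at most
\[
\prod_{i=1}^n\Big(1+\frac{\xi-1}{i}\Big)=1+o(1).
\]
By Lemma~\ref{lem:count}, the coefficients of the series contributed by all other $K$ add up to at most
\[
\exp\Big(2\sum_{v(K)\ge2}\xi^{v(K)}\Psi(K)\Big)\le\exp\big(2C_3\kappa'+o(1)\big).
\]
So these pairs contribute at most $\exp(2C_3\kappa')+o(1)$ to \eqref{eqn:sumJ}.

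\paragraph{Case II: $r>n/\log^3n$.} Consider any admissible weights on $J$, and write $c=c(U)$. From $n/\log^3n<|U|\le s_c$ we get first $c\ge n/\log^5n$, and then $|U|=O(c\log\log n)$. It follows that $\Delta(|U|)+\log n\le\gamma c/4$. By \eqref{eqn:contract},
\[
\frac{\log\Lambda(\sigma)}{\log n}\le\Big(d+\frac\gamma n\Big)\frac{|U|^2}{2}+\Delta(|U|)\le\Big(1-\frac\gamma2\Big)c(U)-w_{\s{med}}(U)-\frac{\gamma n}{4\log^5n}.
\]
Insert this bound inside the expectation that defines $\Psi(J)$. Both $c(U)$ and $w_{\s{med}}(U)$ are sums over the chosen blocks, so
\[
\Lambda(\sigma)\Psi(J)\le\exp\Big(-\frac{\gamma n}{4\log^4n}\Big)\prod_{\text{block cycles}}\Psi^*(K)\Psi(K)^{j-1}.
\]
Apply \eqref{eqn:expf} with $\omega(K,j)=\Psi^*(K)$, and bound the coefficient by the value of the series at $y=1$. By Lemma~\ref{lem:count}, these pairs contribute at most
\[
\exp\Big(-\frac{\gamma n}{4\log^4n}+(1+\log n)\,n^{1-\gamma/4}\Big)=o(1).
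\]

The two cases give \eqref{eqn:second} with $C_2=2C_3$, which completes the proof of Theorem~\ref{thm:LB}.\qed

\subsection{Proof of Theorem~\ref{thm:scan}}

Let $z\triangleq n\Phi_n(t)=\E Z_m$. Since $\E_\calQ n^w\le1$, Markov's inequality shows that under $\calH_0$ a given pair $(S,\varphi)$ reaches the threshold with probability at most $n^{-|S|-z/2}$. There are at most $m^{|S|}$ injections for each $S$. So the Type-I error is at most
\[
\Big(1+\frac mn\Big)^mn^{-z/2}\le\exp\Big(t^2n-\frac n2\Phi_n(t)\log n\Big)\to0 .
\]
Under $\calH_1$, taking $\varphi$ to be the restriction of $\pi$ shows that the statistic is at least a copy of $Z_m$. By Lemma~\ref{lem:conc} and Chebyshev's inequality, the Type-II error is at most $8(z+m)/z^2\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:pair}}

The measure $\calP-(\calL\wedge n^2)\calQ$ is non-negative and is carried by $\{\calL>n^2\}$. Let $\nu$ be its mass. Then $\E_\calQ f=-\nu$, and
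\[
\kappa_n=\E_\calQ f^2+(n^2-1)\nu,\qquad\E_\calP f^2=\E_\calQ\big[f^2(\calL\wedge n^2)\big]+(n^2-1)^2\nu\le n^2\kappa_n .
\]
By \eqref{eqn:substoch}, $f_A$ and $f_B$ take values in $[-1,0]$. They have mean $-\nu$, so their second moments are at most $\nu\le\kappa_n$. The function $h$ is an orthogonal projection of $f$ in $L^2(\calQ)$, and it integrates to zero in each variable. With $N\triangleq n^{(2)}$, we get
\[
\E_\calP h=\kappa_n,\qquad\E_\calQ h^2\le\kappa_n,\qquad\E_\calP h^2\le4(n^2+3)\kappa_n\le16N\kappa_n .
\]

Under $\calH_0$, the $N^2$ terms of $V$ are centered and uncorrelated. So $\E_{\calH_0}V=0$ and $\Var_{\calH_0}(V)\le\kappa_n$. Under $\calH_1$ we may take $\pi=\s{id}$. The terms with $e=e'$ contribute to $V$ a variable with mean $\kappa_n$ and variance at most $16\kappa_n$. The terms with $e\ne e'$ are centered, and two of them are uncorrelated unless they involve the same set $\{e,e'\}$. So they contribute a variable with variance at most $2\kappa_n$. Thus $\E_{\calH_1}V=\kappa_n$ and $\Var_{\calH_1}(V)\le36\kappa_n$.

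Chebyshev's inequality now gives the first bound. The second follows from the Cauchy--Schwarz inequality:
\[
\kappa_n^2=\Big(\int V\,\mathrm{d}(\pr_{\calH_1}-\pr_{\calH_0})\Big)^2\le(37\kappa_n+\kappa_n^2)\cdot2\,d_{\s{TV}}(\pr_{\calH_0},\pr_{\calH_1}).
\]
This completes the proof.\qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
Suppose that $\s{R}_m^\star\to1$. Then $\Phi_n(1+\epsilon)\to0$ by Theorem~\ref{thm:scan}. Theorem~\ref{thm:pair}, applied on $m$ vertices, gives $\kappa_n\to0$, because the integral in \eqref{eqn:kappa} can only grow when $n^2$ is replaced by $m^2$. The second implication is Theorem~\ref{thm:LB}. Finally, if $\kappa_n\to0$ and $\limsup\s{R}_n^\star<1$, then Theorem~\ref{thm:LB} forces $\liminf\Phi_n(1+\epsilon)>0$, and Theorem~\ref{thm:scan} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:MI}]
In part 1, Lemma~\ref{lem:conc} gives $\Phi_n(1)\ge\epsilon/2-o(1)$, and Theorem~\ref{thm:scan} applies.

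For part 2, let $m=\lfloor(1+\epsilon)n\rfloor$ and $u_e\triangleq(w_e\Ind\{e\text{ heavy}\}+d)\wedge1\in[0,1]$. The cap removes at most $d$ from each heavy edge. So by Lemma~\ref{lem:light} and \eqref{eqn:qd}, w.h.p.\ $w(S)\le\sum_{e\subset S}u_e+o(n)$ for all $S$. Also $m\,\E u_e\le1-\epsilon^2+o(1)$. Given $(u_e)$, let $\Gamma$ contain each edge $e$ independently with probability $u_e$. Unconditionally, $\Gamma$ is a subcritical Erd\H{o}s--R\'enyi graph. By Jensen's inequality,
\[
\E\max_S\Big\{\sum_{e\subset S}u_e-|S|\Big\}\le\E\max_S\{e_\Gamma(S)-|S|\}\le\E[\text{number of cycles of }\Gamma]=O(1).
\]
Hence $Z_m=o(n)$ w.h.p., and Lemma~\ref{lem:conc} and Theorem~\ref{thm:LB} apply.

In part 3, every subsequence has a further one with profile $(\delta,0,1)$, where $\delta\le2-\epsilon$. Lemma~\ref{lem:profile} gives $Z_{\lfloor tn\rfloor}=o(n)$ w.h.p.\ for $t=2/(2-\epsilon)$, and we conclude in the same way.

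Finally, let $\chi^2(\calP||\calQ)\le n^{-1+o(1)}$. By \eqref{eqn:tail}, $n\calP(\calL>n^x)\le4n^{1-x}\kappa_n\to0$ for $x\in(0,1)$. Moreover,
\begin{equation}\label{eqn:KL}
0\le d_{\s{KL}}(\calP||\calQ)-I_n\le\frac{\E_\calP\calL}{n}=\frac{1+\chi^2(\calP||\calQ)}{n}.
\end{equation}
So parts 1 and 3 give the last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:profile}]
By Lemma~\ref{lem:conc} and Theorems~\ref{thm:LB} and~\ref{thm:scan}, it is enough to show that w.h.p.\ $Z_n=\Omega(n)$ above the critical point, and $Z_m=o(n)$ below it, where $m=\lfloor tn\rfloor$ for some $t>1$. We use the graph $\Gamma$ of Lemma~\ref{lem:profile}.

In part 1, $Z_m=\max_S\{a\,e_\Gamma(S)-|S|\}+o(n)$. Below the critical point, choose $t>1$ and $\lambda'$ with $t\lambda<\lambda'<\varrho^{-1}(1/a)$. Then $\Gamma$ is stochastically contained in $\s{G}(m,\lambda'/m)$ and $a\varrho(\lambda')\le1$, so $Z_m=o(n)$. Above the critical point, take $t=1$ and $\varrho^{-1}(1/a)<\lambda'<\lambda$. Then $\Gamma$ stochastically contains $\s{G}(n,\lambda'/n)$, which has a set of linear size with density $\varrho(\lambda')-o(1)$. Since $\varrho(\lambda')>1/a$, we get $Z_n=\Omega(n)$.

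In part 2, let $t\lambda<1$. Then $Z_m=\max_S\{e_\Gamma(S)-|S|+\delta|S|^2/(2n)\}+o(n)$. Adding a $\Gamma$-neighbor to $S$ does not decrease the objective, so we may take $S$ to be a union of components. For such $S$, the number of components is $|S|-e_\Gamma(S)+o(n)$. Writing $p_j=p_j(t\lambda)$, we find that in probability
\[
\frac{Z_m}{m}\to\max_{\theta\in[0,1]^{\mathbb{N}}}\bigg\{\frac{t\delta}{2}\Big(\sum_j\theta_jp_j\Big)^2-\sum_j\frac{\theta_jp_j}{j}\bigg\}.
\]
For a given value of the first sum, the second is smallest when the largest $j$ are used first. The objective is convex in the one fractional coordinate that remains. So the maximum is attained at $\theta=0$ or at $\theta_j=\Ind\{j\ge k\}$ for some $k$, and it is positive exactly when $t\delta>\delta^\star(t\lambda)$.

It remains to check that $\delta^\star$ is continuous. By the Cauchy--Schwarz inequality, the $k$-th ratio in \eqref{eqn:deltastar} is at least $1/\sum_{j\ge k}jp_j(\lambda)$. This tends to infinity with $k$, uniformly on compact subsets of $(0,1)$. So $\delta^\star$ is locally a minimum of finitely many continuous functions.
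\end{proof}

\section{Conclusion and Outlook}

We characterized weak detection of dependency between two weighted random graphs, for all weight distributions and up to a factor $1+o(1)$ in the number of vertices. When the two collections of weights reveal nothing by themselves, the transition is all-or-nothing and the scan test attains it. Three questions remain open.
\begin{enumerate}
\item When $\Phi_n(1+\epsilon)\to0$ and $\kappa_n$ is bounded but at least $\alpha$, weak detection is possible, but our results do not decide strong detection. We expect the answer to depend on more than $\kappa_n$.
\item We evaluated the threshold only for laws whose profile has a single polynomial scale. A weighted version of the fixed-point equation in \cite{AS} may give a formula for the limit of $\Phi_n$ in general.
\item We do not determine the width of the critical window, or the limiting risk inside it.
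\end{enumerate}

\appendix
\section{Computations for the Examples}\label{app}

\subsection{Gaussian distribution}
Here $\chi^2(\calP||\calQ)=\rho^2/(1-\rho^2)$ and $d_{\s{KL}}(\calP||\calQ)=-\frac12\log(1-\rho^2)$. So the last claim of Corollary~\ref{cor:MI} applies whenever $\rho^2\le n^{-1+o(1)}$. Larger correlations reduce to this case by adding independent noise.

\subsection{Bernoulli distribution}
We have $\chi^2(\calP||\calQ)=\tau^2(1-p)^2/(1-p\tau)^2\le\tau^2$, and
\[
\calL(1,1)=\frac1p,\qquad\calL(1,0)=\calL(0,1)=\frac{1-\tau}{1-p\tau},\qquad\calL(0,0)=1+\frac{p\tau^2(1-p)}{(1-p\tau)^2}.
\]
In the dense case $\max\calL=n^{o(1)}$, so $\chi^2\le2(\max\calL)\,d_{\s{KL}}\le n^{-1+o(1)}$ whenever $d_{\s{KL}}=O(\log n/n)$. In the sparse case, the outcome $(1,1)$ has probability $(\lambda+o(1))/n$ and weight $w\to a$. The other outcomes have $\calL\le2$. They contribute $O(p\tau^2)=O(1/n)$ to $I_n$, since $(1-\tau)|\log(1-\tau)|\le\tau$. So the profile is $(0,\lambda,a)$. If $np$ and $\tau$ are constant, then $\calL\le n^2$, so $\kappa_n=\chi^2\to\tau^2$.

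\subsection{Contaminated Gaussian distribution}
Here $\calL=1-\frac\lambda n+\frac\lambda n\calL_\rho$, where
\[
\calL_\rho(x,y)=n^{1+a}\exp\Big(\frac{y^2}{2}-\frac{(y-\rho x)^2}{2(1-\rho^2)}\Big).
\]
Under $\mathcal{N}_\rho$ the exponent is tight, so $w\to a$ in probability, and $|w|\le1$. Under $\mathcal{N}_0$ we have $\E|\calL-1|\le2\lambda/n$ and $\calL\ge1-\lambda/n$. Hence $\E_{\mathcal{N}_0}|w|=o(1/n)$, and $\mathcal{N}_0(w>x)=o(1/n)$ for each $x>0$. So the profile is $(0,\lambda,a)$. Finally, let $Y$ be standard normal. Splitting at $|Y|=2\sqrt{\log n}$ gives
\[
\kappa_n\le\frac\lambda n\,\E_{\mathcal{N}_\rho}[\calL\wedge n^2]\le\frac\lambda n\,\E\big[(1+\lambda n^a\eu^{Y^2/2})\wedge n^2\big]=O\big(n^{a-1}\sqrt{\log n}\big).
\]

\subsection{Two layers}
The quantity $1+\chi^2$ is multiplicative over independent layers, and $\tau\to0$. So $\kappa_n\le\chi^2\to0$. The KL divergence is additive, so \eqref{eqn:KL} gives $n\E_\calP w\to\delta+\lambda$. Let $\calL'$ be the likelihood ratio of the Gaussian layer. For $x>0$,
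\[
\calP(|\log\calL'|>x\log n)\le n^{-x}\big(\E_\calP[\calL';\calL'>2]+\calQ(\calL'<\tfrac12)\big)=O(\rho^2n^{-x})=o(1/n).
\]
So the Gaussian layer does not change the limit of $n\calP(w>x)$, and the profile is $(\delta,\lambda,1)$.

\end{document}
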